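# The Computational Price of the Saddle Point Attack in Byzantine-Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately a local minimum of a non-convex population loss on $\mathbb R^d$ can be found in polynomial time, when $m$ workers hold $n$ samples each and an $\alpha$ fraction of them is Byzantine. For sub-Gaussian gradients, sub-exponential Hessians and $n\ge\widetilde\Omega(d)$, we give an algorithm whose output has the minimax gradient norm $\widetilde O(\alpha/\sqrt n+\sqrt{d/(nm)})$. Its negative curvature exceeds this rate by at most $\widetilde O\big(\sqrt{\alpha d/(n\sqrt m)}+\alpha d/n\big)$. Exhaustive search removes both extra terms. Under the hypergraphic planted clique conjecture, however, no efficient algorithm improves the first one by a polynomial factor. For $n\ge\widetilde\Omega(d+\alpha d\sqrt m)$ this determines the optimal polynomial-time rate. In particular, $\sqrt m$ Byzantine workers cost nothing, while a constant fraction of them reduces the effective number of workers from $m$ to at most $\sqrt m$. The main tool is a robust matrix estimator that compares the variation between workers with the variation within workers and needs no model of the noise.

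## 1 Introduction

Large models are often trained on data spread over many machines, some of which cannot be trusted. In the Byzantine model, a master coordinates $m$ workers, and $\alpha m$ of them may send arbitrary messages. Each remaining worker holds $n$ independent samples. The master wants to minimize the population loss $F:\mathbb R^d\to\mathbb R$.

When $F$ is non-convex, a small gradient is a weak guarantee. Yin, Chen, Ramchandran and Bartlett [19] observed that Byzantine workers can disguise a saddle point as a local minimum, which they called the *saddle point attack*. Given gradient estimates with error $\Delta$, their algorithm ByzantinePGD finds a point with gradient norm $O(\Delta)$ and negative curvature $\widetilde O(\Delta^{2/5}d^{1/5})$. They left open which second-order guarantee is optimal. Behind this is a basic question: in the presence of Byzantine workers, are local minima harder to find than stationary points, and by how much?

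We show that the extra difficulty is computational, and we determine its size. An optimal defense faces two obstacles.

- **Challenges due to curvature.** Byzantine workers can cancel the negative curvature along a direction $v$ by changes that are invisible in any single worker's Hessian. The workers then disagree along $v$, but finding the direction of largest disagreement is a tensor optimization problem.
- **Challenges due to unknown noise.** Spectral relaxations of such tensor problems subtract a term determined by the noise distribution. Here that distribution is unknown and changes with the iterate, and the adversary can steer the iterate toward points where the sample is atypical.

### 1.1 Our Contributions

In the informal statements, the noise and smoothness parameters are constants. Write

$$\epsilon_{\rm stat}=\frac{\alpha}{\sqrt n}+\sqrt{\frac d{nm}},\qquad \epsilon_{\rm comp}=\sqrt{\frac{\alpha d}{n\sqrt m}} .$$

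No algorithm can guarantee gradient norm $o(\epsilon_{\rm stat})$ [19, Observation 2].

**The algorithmic part.** Each worker reports Hessians on several folds of its data. The master reweights the workers so that an analysis-of-variance identity holds in operator norm, both for these Hessians and for their tensor squares.

**Theorem 1 (Informal; see Section 4.2).** *Suppose that gradients are sub-Gaussian, Hessians are sub-exponential, $\alpha\le1/3$ and $n\ge\widetilde\Omega(d)$. A polynomial-time algorithm finds $\widetilde w$ with*

$$\|\nabla F(\widetilde w)\|\le\widetilde O(\epsilon_{\rm stat}),\qquad \lambda_{\min}(\nabla^2F(\widetilde w))\ge-\widetilde O\Big(\epsilon_{\rm stat}+\epsilon_{\rm comp}+\frac{\alpha d}{n}\Big).$$

*With exponential time, the last two terms can be removed.*

**The hardness part.** The term $\epsilon_{\rm comp}$ is necessary for efficient algorithms, and so is some assumption on the Hessians.

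**Theorem 2 (Informal; see Section 5.3).** *Assume the hypergraphic planted clique conjecture, and fix $\eta>0$.*

*(i) No polynomial-time algorithm makes both the gradient norm and the negative curvature smaller than $d^{-\eta}\epsilon_{\rm comp}$.*

*(ii) Under the assumptions of [19] alone, no polynomial-time master attains gradient norm $\epsilon$ and negative curvature $\sqrt\epsilon$ for $\epsilon=d^{1/4-\eta}\alpha/\sqrt n$, with any polynomial number of workers.*

For example, let $\alpha$ be constant, $m\le d$ and $n\ge\widetilde\Omega(d\sqrt m)$. Stationary points can then be found efficiently at the attack-free rate $\sqrt{d/(nm)}$. For local minima, the optimal efficient rate is $\sqrt{d/(n\sqrt m)}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\otimes$ for the Kronecker product. The symbols $C$, $c$ and $\lesssim$ involve only absolute constants. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithms. Running times count real arithmetic operations and draws from explicit one-dimensional distributions.

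## 2 Related Work

| Method | Gradient norm | Negative curvature | Requires |
|---|---|---|---|
| ByzantinePGD with filtering [19] | $\sqrt{\alpha/n}+\sqrt{d/(nm)}$ | $(\alpha d/n+d^2/(nm))^{1/5}$ | no Hessian tails |
| Cubic Newton [6] | $\sqrt{d/n}$ | $\sqrt{d/n}$ | $n\gtrsim d$ |
| Filtering Hessians [10] | $\sqrt{\alpha/n}$ | $\sigma_H\sqrt{\alpha/n}$ | $m\gtrsim d^2/\alpha$ |
| **This work** | $\epsilon_{\rm stat}$ | $\epsilon_{\rm stat}+\epsilon_{\rm comp}+\alpha d/n$ | $n\gtrsim d$ |

*Table 1: Guarantees specialized to our setting, up to logarithms. The method of [10] is applied to the workers' averages. Its parameter $\sigma_H^2$ bounds the covariance of the vectorized Hessian and can be of order $d$ under our assumptions.*

**Robust non-convex optimization.** The error floors of Ghosh et al. [6] are the errors of a single worker. Li et al. [10] estimate the Hessian in Frobenius norm, and prove a statistical query lower bound suggesting that robust matrix sensing needs quadratically many samples. Allen-Zhu et al. [1] study a different model, with fresh samples in every iteration. Jin et al. [9] study local minima under inexact function values; the proof of Theorem 7 borrows their idea of hiding a signal inside a thin slab. For first-order guarantees, Zhu et al. [21] obtain the rate $\sqrt{\alpha/n}+\sqrt{d/(nm)}$ under bounded covariance.

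**Robust statistics.** The closest result is that of Diakonikolas, Hopkins, Pensia and Tiegel [4]. They estimate a Gaussian covariance to constant spectral error from about $\alpha^2d^{2+\eta}+d^{1+\eta}$ corrupted samples, with extensions to sub-Gaussian data and nearly matching low-degree lower bounds. Their threshold corresponds to $\epsilon_{\rm comp}$ at $n=1$. Their matrices are outer products of random vectors, whereas ours have only a tail bound on their quadratic forms.

Learning from untrusted batches was introduced by Qiao and Valiant [15] and made efficient in [3, 8]. For discrete distributions, Jain and Orlitsky [8] compare the observed covariance with the one predicted by the mean. In our setting the mean predicts nothing, so we compare with variation inside the batches, which the adversary can also forge.

**Tensor problems and reductions.** The certificate $\sum_iT_i\otimes T_i$ comes from work on tensor PCA [7]. Our reductions use Gaussianization in the style of Ma and Wu [13], and a random variant of the Bernoulli rotations of Brennan and Bresler [2].

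## 3 Problem Setup

Let $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$, where $f(\cdot;z)$ is twice differentiable and differentiation commutes with the expectation. The set $\mathcal B\subset[m]$ of Byzantine workers has size $\alpha m$, with $0<\alpha\le1/3$, and is chosen independently of the data. The honest set is $\mathcal H=[m]\setminus\mathcal B$, of size $h=(1-\alpha)m$. Each honest worker holds $n$ independent samples from $\mathcal D$. Byzantine workers see all data and past messages and may collude, but they cannot predict the master's future coin flips.

**Definition 1.** A point $w$ is an *$(\epsilon_g,\epsilon_H)$-second-order stationary point* (SOSP) if $\|\nabla F(w)\|\le\epsilon_g$ and $\lambda_{\min}(\nabla^2F(w))\ge-\epsilon_H$.

The following assumptions hold for all $w\in\mathbb R^d$ and all unit vectors $v$.

**Assumption 1.** $F$ is $L_F$-smooth and $\rho_F$-Hessian Lipschitz, and $F\ge F^*$.

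**Assumption 2.** $\mathbb E\exp(\lambda\langle v,\nabla f(w;z)-\nabla F(w)\rangle)\le e^{\zeta^2\lambda^2/2}$ for all real $\lambda$.

**Assumption 3.** $\mathbb E\exp(\lambda v^\top(\nabla^2f(w;z)-\nabla^2F(w))v)\le e^{\tau^2\lambda^2/2}$ for $|\lambda|\le1/\tau$.

**Assumption 4.** The maps $\nabla f(\cdot;z)/\zeta$ and $\nabla^2f(\cdot;z)/\tau$ are $J(z)$-Lipschitz, with $\mathbb EJ(z)\le J$.

Assumptions 1 and 2 appear in [19], and Assumption 3 is the Hessian condition of Mei, Bai and Montanari [14]. The constant $J$ enters only through logarithms. As an example, take a nonnegative loss $\ell(\langle x,w\rangle,y)$ with three bounded derivatives and sub-Gaussian features $x$. Then $\zeta,\tau,L_F,\rho_F=O(1)$ and $J=O(d^{3/2})$.

Given an initial point $w_0$, a radius $D$ and a failure probability $\delta$, let $\mathcal W$ be the ball of radius $D$ around $w_0$. For a large absolute constant $C_0$, put

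$$\kappa=\big\lceil C_0\,d\log\big(2nm(1+JD)/\delta\big)\big\rceil,$$

$$\epsilon_1=\alpha\sqrt{\frac{\log(1/\alpha)}n}+\sqrt{\frac{\kappa}{nm}},\qquad \epsilon_2=\epsilon_1+\sqrt{\frac{\alpha\kappa\log(2d)}{n\sqrt m}}+\frac{\alpha\kappa}n .$$

## 4 Byzantine Negative Curvature Descent

### 4.1 Algorithm

The outer loop is the random-sign method of Li and Wright [11], also used in [10]. The new components are the aggregators $\mathsf{GradANOVA}$ and $\mathsf{HessANOVA}$ of Section 5.

**Algorithm 1.** Given $\Delta_g,\Delta_H>0$, start from $w=w_0$ and repeat at most $T$ times:

1. Compute $\widehat g=\mathsf{GradANOVA}(w)$. If $\|\widehat g\|>3\Delta_g$, set $w\leftarrow w-(\Delta_g/L_F)\,\widehat g/\|\widehat g\|$ and begin the next iteration.
2. Compute $\widehat H=\mathsf{HessANOVA}(w)$. If $\lambda_{\min}(\widehat H)\ge-2\Delta_H$, return $w$.
3. Let $v$ be a unit eigenvector for $\lambda_{\min}(\widehat H)$. Set $w\leftarrow w\pm(\Delta_H/\rho_F)v$, with a fresh uniform sign.

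### 4.2 Convergence Guarantees

**Theorem 3.** *Suppose that Assumptions 1–4 hold. Given $\Delta_g,\Delta_H>0$ and $\delta\in(0,1/3)$, set*

$$\nu=\min\Big\{\frac{3\Delta_g^2}{2L_F},\frac{\Delta_H^3}{3\rho_F^2}\Big\},\qquad T=1+\Big\lfloor\frac{F(w_0)-F^*}{\delta\nu}\Big\rfloor,\qquad D=T\max\Big\{\frac{\Delta_g}{L_F},\frac{\Delta_H}{\rho_F}\Big\}.$$

*Suppose that $n\ge\kappa$, $\Delta_g\ge C\zeta\epsilon_1$ and $\Delta_H\ge C\tau\epsilon_2$. Then, with probability at least $1-3\delta$, Algorithm 1 returns a $(4\Delta_g,3\Delta_H)$-SOSP. Each iteration takes $\mathrm{poly}(n,m,d)$ time.*

We prove Theorem 3 in Appendix A. Since $\kappa$ depends only logarithmically on $\Delta_g$ and $\Delta_H$, it gives the polynomial-time part of Theorem 1.

## 5 Robust Estimation of Hessians and Gradients

Both aggregators put weights on workers and on pairs of workers. Let $\mathcal K$ be the polytope of pairs $(\omega,W)$, with $\omega\in[0,1]^m$ and $W\in\mathbb R^{m\times m}$ symmetric, such that

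$$0\le W_{ik}\le\omega_i,\qquad \sum_kW_{ik}=h\omega_i,\qquad\sum_i\omega_i=h .$$

It contains the *honest point* $(\mathbf 1_{\mathcal H},\mathbf 1_{\mathcal H}\mathbf 1_{\mathcal H}^\top)$. If a step below has no solution, the aggregator returns zero.

### 5.1 Hessians

Set

$$b=\min\{\lceil\alpha\sqrt m\rceil,\lfloor n/\kappa\rfloor\},\qquad s=\lfloor n/b\rfloor\ge\kappa,\qquad R=\tau\sqrt{\kappa/s},\qquad\theta=\frac{C\log(2d)}{b\sqrt m}.$$

Each worker fixes $b$ disjoint folds of $s$ samples. A bar denotes an average over the folds.

**Algorithm 2: $\mathsf{HessANOVA}(w)$.**

1. Worker $i$ sends symmetric matrices $H_{i1},\dots,H_{ib}$, the average Hessians of its folds at $w$.
2. Choose $M\in\{\bar H_1,\dots,\bar H_m\}$ such that $\|\bar H_i-M\|\le26R/\sqrt b$ for more than $m/2$ workers.
3. Put $Y_{ij}=(H_{ij}-M)/(52R)$. If $\max_j\|Y_{ij}\|>1$, replace $Y_{i1},\dots,Y_{ib}$ by zero.
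4. For $p=1,2$, form
$$U^{(p)}_{ik}=\frac1{b^2}\sum_{j\ne l}\big(Y_{ij}^{\otimes p}-Y_{kj}^{\otimes p}\big)\otimes\big(Y_{il}^{\otimes p}-Y_{kl}^{\otimes p}\big).$$
5. Find $(\omega,W)\in\mathcal K$ with $\|\sum_{i,k}W_{ik}U^{(p)}_{ik}\|\le\theta m^2$ for $p=1,2$.
6. Return $\widehat H=M+\frac{52R}h\sum_i\omega_i\bar Y_i$.

Step 5 is a semidefinite program of polynomial size. The honest point will satisfy it with slack $\theta m^2/2$, so an approximate solver suffices.

To interpret the constraints, fix a unit vector $v$ and let $x_{ij}=(v^\top Y_{ij}v)^p$. Then

$$(v^{\otimes2p})^\top U^{(p)}_{ik}\,v^{\otimes2p}=(\bar x_i-\bar x_k)^2-\frac1{b^2}\sum_j(x_{ij}-x_{kj})^2. \tag{1}$$

For honest workers the two terms cancel on average, whatever the noise distribution. A Byzantine worker that shifts its mean along $v$ can pass the test with $p=1$ by inflating the variation among its folds. But that shifts the mean of its squares, which the test with $p=2$ detects. The same evasion fails for $p=2$, because numbers in $[0,1]$ have variance at most their mean.

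**Theorem 4.** *Suppose that Assumptions 3 and 4 hold and $n\ge\kappa$. With probability at least $1-\delta$ over the honest data, simultaneously for all $w\in\mathcal W$ and all Byzantine messages,*

$$\|\mathsf{HessANOVA}(w)-\nabla^2F(w)\|\le C\tau\epsilon_2 .$$

The proof is in Appendices B and C. A union bound over $\mathcal W$ in the usual matrix concentration inequalities would lose a power of $d$. Lemma 3 avoids this loss.

### 5.2 Gradients

For vectors, the variation within a worker can be bounded directly, so one test is enough.

**Algorithm 3: $\mathsf{GradANOVA}(w)$.**

1. Worker $i$ sends the mean $g_i$ and the unbiased sample covariance $\Sigma_i$ of its $n$ gradients at $w$. Unless $0\preceq\Sigma_i\preceq C\zeta^2I$, replace $\Sigma_i$ by zero.
2. Form $U_{ik}=(g_i-g_k)(g_i-g_k)^\top-(\Sigma_i+\Sigma_k)/n$.
3. Find $(\omega,W)\in\mathcal K$ with $\|\sum_{i,k}W_{ik}U_{ik}\|\le\theta_gm^2$, where $\theta_g=C\zeta^2(\sqrt{\kappa/m}+\kappa/m)/n$.
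4. Return $\frac1h\sum_i\omega_ig_i$.

**Theorem 5.** *Suppose that Assumption 2 and the gradient part of Assumption 4 hold and $n\ge\kappa$. With probability at least $1-\delta$ over the honest data, simultaneously for all $w\in\mathcal W$ and all Byzantine messages,*

$$\|\mathsf{GradANOVA}(w)-\nabla F(w)\|\le C\zeta\epsilon_1 .$$

The proof is in Appendix D. Up to logarithms, this matches the first-order lower bound of [19] for all $\alpha\le1/3$ and all dimensions with $n\ge\kappa$. The estimators in [19] match it when $d=O(1)$ or $\alpha=\Theta(1)$.

### 5.3 Comparison and Optimality

Without a limit on computation, Hessians can be estimated as accurately as gradients.

**Proposition 1.** *Under the hypotheses of Theorem 4, an exponential-time aggregator has uniform error $C\tau\epsilon_1$ with probability at least $1-\delta$.*

We prove Proposition 1 in Appendix D. Our lower bounds assume the following standard conjecture. It is an average-case statement, distinct from the worst-case hyperclique hypothesis refuted in [5].

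**Conjecture 1 (Hypergraphic planted clique [12, 20]).** *Fix $p\ge3$ and $\eta>0$, and let $k\le N^{1/2-\eta}$. Consider a $p$-uniform hypergraph on $N$ vertices whose edges are present independently with probability $1/2$. No polynomial-time test distinguishes it from the same model with a clique planted on $k$ random vertices, with the two error probabilities summing to at most $1/2$ for all large $N$.*

Fix a large absolute constant $C_1$. Let $\mathcal P$ be the class of problems satisfying Assumptions 1–4 with $w_0=0$, $\zeta=\tau=L_F=\rho_F=C_1$, $F(0)-F^*\le C_1$ and $J=C_1d$.

**Theorem 6.** *Assume Conjecture 1. Fix $\eta>0$ and integers $a,a'\ge1$. Let $m=N^a$, $d=N^{a'}$, $d\le n\le N^{O(1)}$ and $m^{-1/2}\le\alpha\le1/3$. No polynomial-time algorithm returns, for all large $N$ and with probability $0.9$ on every problem in $\mathcal P$, an $(\epsilon,\epsilon)$-SOSP with*

$$\epsilon=N^{-\eta}\sqrt{\frac{\alpha d}{n\sqrt m}} .$$

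*This holds even if the master knows $f$ and the workers send their entire data sets.*

Consider the smallest $\epsilon$ for which an $(\epsilon,\epsilon)$-SOSP can be found on $\mathcal P$. By Proposition 1 and [19, Observation 2], it is $\epsilon_{\rm stat}$ up to logarithms. By Theorems 3 and 6, in polynomial time it is $\epsilon_{\rm stat}+\epsilon_{\rm comp}$ up to subpolynomial factors, once

$$n\ge\widetilde\Omega\big(d+d\min\{\alpha\sqrt m,\,d\}\big).$$

The two rates differ exactly when the number $\alpha m$ of Byzantine workers lies between $\sqrt m$ and $d\sqrt m$.

Without Assumption 3, the gap persists for any polynomial number of workers. Let $\mathcal P_0$ be the class of problems that satisfy Assumptions 1 and 2 with the constants above, and in which every $f(\cdot;z)$ is $d^{O(1)}$-smooth. These are the hypotheses under which [19] analyzes filtering. A *query algorithm* learns about the loss only from the workers' answers at points of its choice. The answers may include per-sample values and derivatives.

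**Theorem 7.** *Assume Conjecture 1. Fix $\eta>0$, and let $m\le d^{O(1)}$, $d\le n\le d^{O(1)}$ and $1/m\le\alpha\le1/3$. No polynomial-time query algorithm returns, for all large $d$ and with probability $0.9$ on every problem in $\mathcal P_0$, an $(\epsilon,\sqrt\epsilon)$-SOSP with $\epsilon=d^{1/4-\eta}\alpha/\sqrt n$.*

We prove Theorems 6 and 7 in Appendix E. For $m\ge d/\alpha^2$, Theorem 5 gives gradient error $\Delta=\widetilde O(\alpha/\sqrt n)$ on $\mathcal P_0$. Differences of gradient estimates at distance $\sqrt\Delta$, taken along an exponentially large net of directions, then determine the Hessian within $O(\sqrt\Delta)$. Theorem 7 shows that efficient algorithms lose a factor of almost $d^{1/8}$ against this curvature guarantee.

## 6 Conclusion

Under sub-exponential Hessian noise and Conjecture 1, the saddle point attack costs efficient algorithms $\sqrt{\alpha d/(n\sqrt m)}$ beyond the statistical rate, and an analysis of variance attains this cost. We do not know whether the term $\alpha d/n$, which matters when the local samples are small, can be removed. The best power of $d$ without Assumption 3 is also open. Finally, our workers send $O(bd^2)$ numbers per iteration and the master handles matrices of side $d^4$, so a practical algorithm with the same guarantee remains to be found.

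## References

1. Z. Allen-Zhu, F. Ebrahimian, J. Li, D. Alistarh. Byzantine-resilient non-convex stochastic gradient descent. arXiv:2012.14368.
2. M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.
3. S. Chen, J. Li, A. Moitra. Efficiently learning structured distributions from untrusted batches. STOC, 2020.
4. I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. arXiv:2412.21203.
5. N. Fischer. The hyperclique hypothesis is false. arXiv:2611.03880.
6. A. Ghosh, R. K. Maity, A. Mazumdar, K. Ramchandran. Escaping saddle points in distributed Newton's method with communication efficiency and Byzantine resilience. arXiv:2103.09424.
7. S. B. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. COLT, 2015.
8. A. Jain, A. Orlitsky. Optimal robust learning of discrete distributions from batches. ICML, 2020.
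9. C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. arXiv:1803.09357.
10. S. Li, Y. Cheng, I. Diakonikolas, J. Diakonikolas, R. Ge, S. Wright. Robust second-order nonconvex optimization and its application to low rank matrix sensing. arXiv:2403.10547.
11. S. Li, S. Wright. A randomized algorithm for nonconvex minimization with inexact evaluations and complexity guarantees. 2023.
12. Y. Luo, A. R. Zhang. Open problem: average-case hardness of hypergraphic planted clique detection. arXiv:2009.05870.
13. Z. Ma, Y. Wu. Computational barriers in minimax submatrix detection. Annals of Statistics, 2015.
14. S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Annals of Statistics, 2018.
15. M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.
16. A. Rakhlin, K. Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. COLT, 2017.
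17. J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
18. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
19. D. Yin, Y. Chen, K. Ramchandran, P. Bartlett. Defending against saddle point attack in Byzantine-robust distributed learning. arXiv:1806.05358.
20. A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. IEEE Transactions on Information Theory, 2018.
21. B. Zhu, L. Wang, Q. Pang, S. Wang, J. Jiao, D. Song, M. I. Jordan. Byzantine-robust federated learning with optimal statistical rates. AISTATS, 2023.

# Appendix

We use Bernstein's inequality and the equivalent definitions of sub-Gaussian and sub-exponential variables [18]. We also use a $1/4$-net of the unit sphere with at most $9^d$ points. For symmetric $A$, the norm $\|A\|$ is at most twice the maximum of $|v^\top Av|$ over this net.

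## A Proof of Theorem 3

All iterates lie in $\mathcal W$. Condition on honest data for which the conclusions of Theorems 4 and 5 hold. These have probability at least $1-2\delta$.

In Step 1, $\langle\nabla F(w),\widehat g/\|\widehat g\|\rangle\ge2\Delta_g$. By smoothness, $F$ decreases by at least $2\Delta_g^2/L_F-\Delta_g^2/(2L_F)\ge\nu$.

In Step 3, $v^\top\nabla^2F(w)v\le-\Delta_H$. The random sign cancels the linear Taylor term, so the expected decrease is at least $\Delta_H^3/(2\rho_F^2)-\Delta_H^3/(6\rho_F^2)\ge\nu$.

The expected number of moves is therefore at most $(F(w_0)-F^*)/\nu$. By Markov's inequality, the algorithm makes $T$ moves with probability at most $\delta$. When it returns, the two tests give $\|\nabla F(w)\|\le4\Delta_g$ and $\lambda_{\min}(\nabla^2F(w))\ge-3\Delta_H$. ∎

## B A Deterministic Comparison Lemma

**Lemma 1.** *Let $(\omega,W)\in\mathcal K$. Let $a_i$, $c_i\ge0$ and $u_{ik}$ be real numbers with*

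$$(a_i-a_k)^2-c_i-c_k\le u_{ik}\le(a_i-a_k)^2. \tag{2}$$

*Suppose that, for some $\theta,\Gamma\ge0$,*

- *$\sum_{i,k}W_{ik}u_{ik}\le\theta m^2$ and $\sum_{i,k\in\mathcal H}u_{ik}\ge-\theta m^2$;*
- *$\sum_{i\in I}(a_i^2+c_i)\le\Gamma m$ for every $I\subset\mathcal H$ of size $2\alpha m$.*

*Put $\Lambda=\theta+\Gamma+\frac1m\sum_{i\in\mathcal B}\omega_ic_i$. Then*

$$\frac1m\sum_{i\in\mathcal B}\omega_ia_i^2\le18\Lambda,\qquad\Big|\frac1h\sum_i\omega_ia_i-\frac1h\sum_{i\in\mathcal H}a_i\Big|\lesssim\sqrt{\alpha\Lambda}.$$

*Proof.* Let $P=[m]^2\setminus\mathcal H^2$. For $i\in\mathcal H$ define

$$r_i=\frac1m\sum_{k\in\mathcal H}(1-W_{ik}),\qquad r_i'=\frac1m\sum_{k\in\mathcal B}W_{ik}.$$

The total mass of $W$ is $h^2$, so $\sum_ir_i=\frac1m\sum_PW_{ik}\le2\alpha m$. Also $\sum_ir'_i\le\alpha m$, and $r_i,r_i'\in[0,1]$. By convexity, both $\sum_ir_i(a_i^2+c_i)$ and $\sum_ir'_i(a_i^2+c_i)$ are at most $\Gamma m$.

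The first hypothesis and the upper bound in (2) give

$$\sum_PW_{ik}u_{ik}\le2\theta m^2+\sum_{\mathcal H^2}(1-W_{ik})u_{ik}\le2\theta m^2+4m\sum_{\mathcal H}r_ia_i^2\le(2\theta+4\Gamma)m^2 .$$

For $i\in\mathcal B$ we have $\sum_{k\in\mathcal H}W_{ik}\ge(h-\alpha m)\omega_i\ge m\omega_i/3$. Apply the lower bound in (2). Use $(a_i-a_k)^2\ge a_i^2/2-a_k^2$ on mixed pairs, and $(a_i-a_k)^2\ge0$ on $\mathcal B^2$. This gives

$$\sum_PW_{ik}u_{ik}\ge\frac m3\sum_{\mathcal B}\omega_ia_i^2-2m\sum_{\mathcal H}r_k'(a_k^2+c_k)-2h\sum_{\mathcal B}\omega_ic_i .$$

The two displays imply the first claim. For the second, write

$$\sum_i\omega_ia_i-\sum_{\mathcal H}a_i=\sum_{\mathcal B}\omega_ia_i-\sum_{\mathcal H}(1-\omega_i)a_i .$$

Both sets of weights on the right have mass at most $\alpha m$. By Cauchy–Schwarz, the two sums are at most $m\sqrt{18\alpha\Lambda}$ and $m\sqrt{\alpha\Gamma}$ in absolute value. ∎

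## C Proof of Theorem 4

For $i\in\mathcal H$ put $A_{ij}=(H_{ij}-\nabla^2F(w))/R$.

**Lemma 2.** *With probability at least $1-\delta$, the following hold for all $w\in\mathcal W$, unit vectors $v$, $i\in\mathcal H$, $j\in[b]$, sets $I\subset\mathcal H$ of size $2\alpha m$, and $p,p'\in\{1,2\}$:*

$$\|A_{ij}\|\le13,\qquad\|\bar A_i\|\le\frac{13}{\sqrt b},\qquad\Big\|\frac1h\sum_{i\in\mathcal H}\bar A_i\Big\|\le\frac{13}{\sqrt{bh}}, \tag{3}$$

$$\frac1b\sum_j(v^\top A_{ij}v)^2\lesssim\frac1\kappa+\frac1b,\qquad\frac1m\sum_{i\in I}(v^\top\bar A_iv)^2\lesssim\frac1b\Big(\frac{\alpha\log(1/\alpha)}\kappa+\frac1m\Big), \tag{4}$$

$$\Big\|\frac1{m^2b^2}\sum_{i,k\in\mathcal H}\sum_{j\ne l}\big(A_{ij}^{\otimes p}-A_{kj}^{\otimes p}\big)\otimes\big(A_{il}^{\otimes p'}-A_{kl}^{\otimes p'}\big)\Big\|\lesssim\frac{\log(2d)}{b\sqrt m}. \tag{5}$$

We prove Lemma 2 in Appendix C.2. On its event, the rest of the argument is deterministic.

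**Centering.** By (3), every honest $\bar H_i$ is a valid choice of $M$. Any valid $M$ is within $26R/\sqrt b$ of an honest mean. Hence $E=(\nabla^2F(w)-M)/R$ satisfies $\|E\|\le39/\sqrt b$. For honest workers, $Y_{ij}=(A_{ij}+E)/52$ has norm at most one, so Step 3 leaves them unchanged.

**Feasibility.** For honest $i,k$ we have $52(Y_{ij}-Y_{kj})=A_{ij}-A_{kj}$ and

$$52^2\big(Y_{ij}^{\otimes2}-Y_{kj}^{\otimes2}\big)=\big(A_{ij}^{\otimes2}-A_{kj}^{\otimes2}\big)+E\otimes(A_{ij}-A_{kj})+(A_{ij}-A_{kj})\otimes E .$$

So $m^{-2}\sum_{\mathcal H^2}U^{(p)}_{ik}$ is a sum of at most nine terms. Up to a constant and a permutation of tensor factors, each term is a matrix from (5) tensored with at most two copies of $E$. Choosing the constant in $\theta$ large enough gives

$$\Big\|\sum_{i,k\in\mathcal H}U^{(p)}_{ik}\Big\|\le\theta m^2/2,\qquad p=1,2. \tag{6}$$

Thus the honest point is feasible.

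Now let $(\omega,W)$ be any feasible point, and fix a unit vector $v$. Put

$$y_{ij}=v^\top Y_{ij}v\in[-1,1],\qquad q_i=\frac1b\sum_jy_{ij}^2,\qquad c_i=\frac{2q_i}b,\qquad V=\frac1m\sum_{i\in\mathcal B}\omega_iq_i .$$

For $p=1$ and $p=2$, the subtracted term in (1) lies in $[0,c_i+c_k]$. By Step 5 and (6), the numbers in (1) satisfy the first hypothesis of Lemma 1. By (4) and the bound on $E$, honest workers have $q_i\lesssim Q:=1/\kappa+1/b$.

**The test with $p=2$.** Apply Lemma 1 with $a_i=q_i$ and $\Gamma\lesssim\alpha Q^2$. By Cauchy–Schwarz,

$$V^2\le\frac\alpha m\sum_{\mathcal B}\omega_iq_i^2\lesssim\alpha\theta+\alpha^2Q^2+\frac{\alpha V}b .$$

Solving for $V$ and using $\sqrt{\alpha\theta}\le b\theta+\alpha/b$, we obtain $V\lesssim b\theta+\alpha Q$.

**The test with $p=1$.** Apply Lemma 1 with $a_i=\bar y_i-v^\top Ev/52$. For honest workers, $a_i=v^\top\bar A_iv/52$. By (4) and the bound on $V$,

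$$\Lambda\lesssim\frac1b\Big(\frac{\log(2d)}{\sqrt m}+\frac{\alpha\log(1/\alpha)}\kappa+\frac\alpha b\Big).$$

Since $v^\top(\widehat H-\nabla^2F(w))v=\frac{52R}h\sum_i\omega_ia_i$, Lemma 1 and (3) give

$$\big|v^\top(\widehat H-\nabla^2F(w))v\big|\lesssim\frac R{\sqrt b}\Bigg(\frac1{\sqrt m}+\sqrt{\frac{\alpha\log(2d)}{\sqrt m}}+\alpha\sqrt{\frac{\log(1/\alpha)}\kappa}+\frac\alpha{\sqrt b}\Bigg).$$

Finally, $R/\sqrt b\le\tau\sqrt{2\kappa/n}$ and $1/b\le1/(\alpha\sqrt m)+2\kappa/n$. The right side is therefore $O(\tau\epsilon_2)$ for every $v$. ∎

### C.1 Two Concentration Lemmas

We will use the following fact several times.

**(∗)** A linear functional $\varphi$ on symmetric matrices with $|\varphi(Z)|\le\|Z\|$ is a convex combination of the functionals $Z\mapsto\pm x^\top Zx$ with $\|x\|=1$. By Jensen's inequality, a common bound on the moment generating functions of these quadratic forms also holds for $\varphi(Z)$.

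The first lemma separates the cost of the dimension from the cost of high confidence. Its proof turns the regret bound for matrix multiplicative weights into a tail bound, in the manner of [16].

**Lemma 3.** *Let $Z_1,\dots,Z_N$ be an adapted sequence of symmetric $r\times r$ matrices with $\|Z_t\|\le B$. Suppose that, conditionally on the past, $\mathbb Ee^{\lambda x^\top Z_tx}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$ and unit $x$. Then, with probability at least $1-2e^{-\kappa}$,*

$$\Big\|\sum_tZ_t\Big\|\le2B\sqrt{N\log(2r)}+\sigma\sqrt{2N\kappa}.$$

*Proof.* The claim is trivial if $N\le\log(2r)$. Otherwise put $\lambda=B^{-1}\sqrt{\log(2r)/N}\le1/B$. Let $S_t=\sum_{u\le t}Z_u$ and $\varrho_t=e^{\lambda S_{t-1}}/\operatorname{tr}e^{\lambda S_{t-1}}$. The Golden–Thompson inequality and $e^y\le1+y+y^2$ on $[-1,1]$ give

$$\log\operatorname{tr}e^{\lambda S_t}\le\log\operatorname{tr}e^{\lambda S_{t-1}}+\lambda\langle\varrho_t,Z_t\rangle+\lambda^2B^2 .$$

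Summing, $\lambda_{\max}(S_N)\le2B\sqrt{N\log(2r)}+\sum_t\langle\varrho_t,Z_t\rangle$. The matrix $\varrho_t$ is predictable, so by (∗) the last sum has conditionally $\sigma$-sub-Gaussian increments. It exceeds $\sigma\sqrt{2N\kappa}$ with probability at most $e^{-\kappa}$. Apply the same argument to $-Z_t$. ∎

Fix $w$, and let $X_1,X_2,\dots$ be independent copies of $X=(\nabla^2f(w;z)-\nabla^2F(w))/\tau$. For $\ell\ge\kappa$ and $t\le\ell$, let $S=(\ell\kappa)^{-1/2}\sum_{u\le t}X_u$. Assumption 3, a Chernoff bound and the net give

$$\mathbb P(|v^\top Sv|>y)\le2e^{-\frac\kappa2\min(y^2,y)},\qquad\mathbb P(\|S\|>12)\le2\cdot9^de^{-3\kappa}\le e^{-2\kappa}. \tag{7}$$

Write $\widetilde S=S\,\mathbf 1\{\|S\|\le12\}$. Then

$$\mathbb P(|v^\top\widetilde Sv|>y)\le2e^{-\kappa y^2/24}\quad\text{for all }y>0. \tag{8}$$

**Lemma 4.** *Let $A=(s\kappa)^{-1/2}\sum_{t\le s}X_t$. Let $Z$ be the block-diagonal matrix $\widetilde A\oplus(\widetilde A\otimes\widetilde A)$ minus its expectation. Then $\|Z\|\le288$, and $x^\top Zx$ is $O(\kappa^{-1/2})$-sub-Gaussian for every unit $x$.*

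*Proof.* The norm bound is immediate. By convexity we may treat the two blocks separately, and (8) handles the first.

For the second block, fix a unit vector $x\in\mathbb R^{d^2}$ and define

$$\psi(G,G')=\tfrac12x^\top(G\otimes G'+G'\otimes G)x,\qquad\text{so that}\quad|\psi(G,G')|\le\|G\|\|G'\|.$$

Let $S_t$ be the partial sums of $A$. By (7), outside an event of probability $2se^{-2\kappa}\le e^{-\kappa}$, we have $\|S_t\|\le12$ and $\|X_t\|\le12\kappa$ for all $t\le s$. In that case

$$\psi(\widetilde A,\widetilde A)=\frac2{\sqrt{s\kappa}}\sum_t\psi(\widetilde S_{t-1},X_t)+\frac1s\sum_t\chi_t,\qquad\chi_t=\frac{\psi(X_t,X_t)}\kappa\,\mathbf 1\{\|X_t\|\le12\kappa\}.$$

By (∗), the first sum has conditionally centered, $12$-sub-exponential increments. Since $s\ge\kappa$, the first term exceeds $y$ in absolute value with probability at most $2e^{-c\kappa\min(y^2,y)}$.

We next show that $\chi_t$ has sub-exponential norm $O(1)$. Since $\pm X\otimes X\preceq\frac12(X^2\otimes I+I\otimes X^2)$, the variable $|\psi(X,X)|$ is bounded by a fixed convex combination of variables $\|Xv\|^2$ with $\|v\|=1$. Let $g\sim N(0,I_d)$ be independent of $X$. Conditioning first on $X$, and then on $g$ and using (∗), we get for $r\ge1$

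$$\sqrt r\,\big\|\,\|Xv\|\,\big\|_{L^{2r}}\lesssim\|g^\top Xv\|_{L^{2r}}\lesssim r\,\big\|\,\|g\|\,\big\|_{L^{2r}}\lesssim r\sqrt{d+r}.$$

Thus $\|\chi_t\|_{L^r}\lesssim r(d+r)/\kappa\lesssim r$ for $r\le\kappa$. For $r>\kappa$ we have $|\chi_t|\le144\kappa\le144r$. This proves the claim, and in particular $|\mathbb E\chi_1|\lesssim1$.

Bernstein's inequality for the second sum now gives

$$\mathbb P\big(|\psi(\widetilde A,\widetilde A)-\mathbb E\chi_1|>y\big)\le4e^{-c\kappa\min(y^2,y)}+e^{-\kappa}.$$

The variable on the left is bounded by an absolute constant. Its tail is therefore at most $5e^{-c'\kappa y^2}$ for all $y$, and centering finishes the proof. ∎

### C.2 Proof of Lemma 2

We first fix $w$, and prove (3) with $12$ in place of $13$, together with (4) and (5), with failure probability $O(nme^{-\kappa})$.

**Proof of (3).** The matrices $A_{ij}$, $\sqrt b\,\bar A_i$ and $\sqrt{b/h}\sum_i\bar A_i$ have the form in (7), with $\ell=s$, $bs$ and $hbs$ respectively. A union bound proves (3). On this event these matrices equal their truncations, so we may prove (4) and (5) for the truncations.

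**Proof of (4).** Let $\widetilde S_1,\dots,\widetilde S_N$ be independent and satisfy (8). For fixed $v$ and any $y>0$, Bernstein's inequality gives $\sum_t(v^\top\widetilde S_tv)^2\lesssim(N+y)/\kappa$ with probability at least $1-e^{-y}$. Moreover,

$$\Big(\sum_t(v^\top\widetilde S_tv)^2\Big)^{1/2}=\max_{\|e\|=1}v^\top\Big(\sum_te_t\widetilde S_t\Big)v,$$

so the supremum over $v$ is at most twice the maximum over the net.

For the first bound in (4), take $N=b$ and $y=2\kappa$. For the second, apply this to the matrices $\sqrt b\,\bar A_i$, $i\in I$, with $y=2\kappa+\log\binom h{2\alpha m}$, and take a union bound over $I$. Here $\log\binom h{2\alpha m}\lesssim\alpha m\log(1/\alpha)$.

**Proof of (5).** Let $Z_{ij}$ be the matrix of Lemma 4 formed from $A_{ij}$. These matrices are i.i.d., and the centering cancels in differences. After a permutation of coordinates, the four matrices in (5) are the diagonal blocks of

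$$\frac1{m^2b^2}\sum_{i,k\in\mathcal H}\sum_{j\ne l}(Z_{ij}-Z_{kj})\otimes(Z_{il}-Z_{kl}).$$

The parts with $l<j$ and $l>j$ have equal norms, as they differ by a swap of tensor factors. Put $S_{ij}=\sum_{l<j}Z_{il}$ and $G_{ij}=S_{ij}-\frac1h\sum_{k\in\mathcal H}S_{kj}$. The part with $l<j$ equals

$$\frac{2h}{m^2b^2}\sum_j\sum_{i\in\mathcal H}Z_{ij}\otimes G_{ij}. \tag{9}$$

By Lemmas 3 and 4, with failure probability at most $2mbe^{-\kappa}$, all $G_{ij}$ have norm at most $B_0=C\sqrt{b\log(2d)}$. Replace by zero any $G_{ij}$ that violates this bound, and order the terms of (9) first by $j$ and then by $i$. Each $G_{ij}$ is then predictable, and each term has norm $O(B_0)$. By (∗), its quadratic forms are conditionally centered and $O(B_0/\sqrt\kappa)$-sub-Gaussian.

Lemma 3 bounds the double sum by $O(B_0\sqrt{hb\log(2d)})=O(b\sqrt h\log(2d))$. Substituting into (9) proves (5).

**Uniformity in $w$.** By Markov's inequality, with probability at least $1-\delta/2$ every honest sample has $J(z)\le2nmJ/\delta$. Take a net of $\mathcal W$ with spacing $r_0=\delta/(4J(nm)^4)$ and at most $(1+2D/r_0)^d$ points. For large $C_0$, the bounds above hold at all net points with probability at least $1-\delta/2$.

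Moving from a net point to a point within distance $r_0$ changes each $X$ by at most $(nm)^{-3}$, and each $A_{ij}$ by at most $(nm)^{-2}$. The left sides of (3)–(5) change by $O((nm)^{-2})$, while the right sides are at least of order $(nm)^{-1}$. In (3) the change is at most $(nm)^{-2}$, which is covered by replacing $12$ with $13$. ∎

## D Proofs of Theorem 5 and Proposition 1

**Proof of Theorem 5.** Normalize $\zeta=1$ and put $e_i=g_i-\nabla F(w)$. For fixed $w$, the following hold with failure probability $O(me^{-\kappa})$, for all unit $v$, all $i\in\mathcal H$ and all $I\subset\mathcal H$ of size $2\alpha m$:

$$\|\Sigma_i\|\lesssim1,\qquad\Big\|\frac1h\sum_{\mathcal H}e_i\Big\|\lesssim\sqrt{\frac\kappa{nm}},\qquad\frac1m\sum_{i\in I}\langle v,e_i\rangle^2\lesssim\frac1n\Big(\alpha\log\frac1\alpha+\frac\kappa m\Big),$$

$$\Big\|\frac1m\sum_{\mathcal H}\Big(e_ie_i^\top-\frac{\Sigma_i}n\Big)\Big\|\lesssim\frac1n\Big(\sqrt{\frac\kappa m}+\frac\kappa m\Big).$$

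The first and third bounds follow as in the proof of (4), and the first uses $n\ge\kappa$. The second is a sub-Gaussian tail bound on the net. The fourth is Bernstein's inequality on the net, because $n\langle v,e_i\rangle^2-v^\top\Sigma_iv$ is centered and has sub-exponential norm $O(1)$. The same tail bounds give $\|e_i\|\lesssim1$, so the final step of Appendix C.2 extends all four bounds to $\mathcal W$.

On this event Step 1 changes no honest message. The identity

$$\sum_{i,k\in\mathcal H}U_{ik}=2h\sum_{\mathcal H}\Big(e_ie_i^\top-\frac{\Sigma_i}n\Big)-2\Big(\sum_{\mathcal H}e_i\Big)\Big(\sum_{\mathcal H}e_i\Big)^\top$$

shows that this matrix has norm at most $\theta_gm^2/2$. So the honest point is feasible.

For any feasible point and any unit $v$, apply Lemma 1 with $a_i=\langle v,e_i\rangle$, $c_i=v^\top\Sigma_iv/n\lesssim1/n$ and $u_{ik}=v^\top U_{ik}v$. The squared error along $v$ is at most

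$$\frac Cn\Big(\frac\kappa m+\alpha\sqrt{\frac\kappa m}+\alpha^2\log\frac1\alpha\Big)\lesssim\epsilon_1^2 .\qquad∎$$

**Proof of Proposition 1.** This is the resilience argument of [17]. By (3), (4) and Cauchy–Schwarz, the average of $\bar H_i$ over any subset of $\mathcal H$ of size at least $h-\alpha m$ is within $r=C\tau\epsilon_1$ of $\nabla^2F(w)$.

Search for a set $I$ of $h$ workers whose average is within $2r$ of the average over each of its subsets of size at least $h-\alpha m$. The set $\mathcal H$ qualifies. For any qualifying $I$ we have $|I\cap\mathcal H|\ge h-\alpha m$, so its average is within $3r$ of $\nabla^2F(w)$. ∎

## E Lower Bounds for Second-Order Guarantees

### E.1 Two Preliminary Reductions

Let $\phi(w)=w/\sqrt{1+\|w\|^2}$. The derivatives of $\phi\phi^\top$ of order at most three, along unit directions, have uniformly bounded nuclear norm. Indeed, they have bounded operator norm and are supported on the span of $w$ and those directions. For $\gamma>0$ and $\Theta\in\mathbb R^{d\times d}$, define

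$$F_\Theta(w)=\tfrac12\phi(w)^\top\Theta\,\phi(w)+\tfrac\gamma8\|w\|^2 .$$

If $\|\Theta\|\le4\gamma$, then $F_\Theta$ is $C\gamma$-smooth and $C\gamma$-Hessian Lipschitz, and $F_\Theta\ge-2\gamma$. Call $\Theta$ *unstable* if $\|\Theta\|\le4\gamma$ and $x^\top\Theta x\le-\gamma$ for some unit $x$.

**Lemma 5.** *There is an absolute constant $c_0>0$ such that every $(c_0\gamma,c_0\gamma)$-SOSP of $F_\Theta$ has norm at most $4c_0$ if $\Theta=0$, and norm greater than $4c_0$ if $\Theta$ is unstable.*

*Proof.* If $\Theta=0$, the gradient is $\gamma w/4$. If $\Theta$ is unstable, then $\lambda_{\min}(\nabla^2F_\Theta(0))\le-3\gamma/4$. For $\|w\|\le4c_0$, the smallest eigenvalue is then at most $-3\gamma/4+4Cc_0\gamma$. This is less than $-c_0\gamma$ when $c_0$ is small. ∎

**Lemma 6.** *Fix integers $a,a'\ge1$ and $\eta_0\in(0,1/10)$. Put $d=N^{a'}$, $k=\lfloor N^{1/2-\eta_0}\rfloor$ and $\mu=1/(2\log N)$. Let $G_\ell\in\mathbb R^{d\times d}$, $\ell\in[N^a]$, have independent standard Gaussian entries. There is a random tuple $(S,\lambda,u,v)$, independent of the $G_\ell$, such that:*

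- *$S\subset[N^a]$ has size $(1+o(1))k^a$, $\lambda=(1+o(1))\mu k^{a'}$, and $u,v$ are nonnegative unit vectors;*
- *under Conjecture 1, no polynomial-time test with total error at most $0.4$ distinguishes*

$$\text{null: }T_\ell=G_\ell\qquad\text{from}\qquad\text{planted: }T_\ell=G_\ell+\mathbf 1\{\ell\in S\}\,\lambda uv^\top .$$

*Proof.* Let $p=a+2a'$. Take a $p$-uniform instance with $pN$ vertices and clique size $pk$, and split the vertices into $p$ equal parts. With probability $1-o(1)$, each part contains $(1+o(1))k$ clique vertices, and we condition on this event. The edges with one vertex in each part form an array indexed by $[N]^p$. Its entries are independent fair bits, except that in the planted case they equal one on a product set.

Let $P_1$ be $N(\mu,1)$ conditioned on $[-\log N,\log N]$. Its density with respect to $N(0,1)$ is at most $(1+o(1))e^{1/2}<2$. So $P_0=2N(0,1)-P_1$ is a probability measure. Replace each bit $t$ by an independent draw from $P_t$. Fair bits become standard Gaussians, and planted bits become $N(\mu,1)$ up to total variation $e^{-\Omega(\log^2N)}$ each.

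Finally, group the $p$ indices into blocks of sizes $a$, $a'$ and $a'$. The product set becomes $S\times U\times V$. Take $u$ and $v$ to be the normalized indicators of $U$ and $V$, and $\lambda=\mu\sqrt{|U||V|}$. ∎

Since $\langle u,v\rangle\ge0$, the symmetric part of $uv^\top$ has an eigenvalue $(1+\langle u,v\rangle)/2\ge1/2$. Hence, for large $N$,

$$\|\Theta+3\gamma\,uv^\top\|=o(\gamma)\quad\Longrightarrow\quad\Theta\text{ is unstable}. \tag{10}$$

### E.2 Proof of Theorem 6

We turn the matrices $T_1,\dots,T_m$ of Lemma 6 into the workers' data. Set

$$\beta=\frac{\alpha}{2k^a},\qquad\gamma=\frac{\mu k^{a'}}{3\log m}\sqrt{\frac{\alpha k^a}{2mn}} .$$

Since $n\ge d$, we have $\gamma\le1$. For large $N$ we also have $c_0\gamma\ge N^{-(a+2a')\eta_0}\epsilon_{\rm comp}$. Choose $\eta_0\le\eta/(a+2a')$, so that $\epsilon\le c_0\gamma$.

**The learning problem.** A data point is a matrix $Z\in\mathbb R^{d\times d}$, and the loss is $f(w;Z)=F_Z(w)$. Let $\mathcal D_\Theta$ be the law of $\Theta$ plus a standard Gaussian matrix. The population loss is then $F_\Theta$. The directional derivatives of $f-F_\Theta$ of orders one and two are centered Gaussians with variance $O(1)$. Also $J(Z)\lesssim1+\|Z\|$. So the problem belongs to $\mathcal P$ whenever $\|\Theta\|\le4\gamma$.

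**Mixing the matrices.** Let $B\in\{0,1\}^{m\times m}$ have independent Bernoulli$(\beta)$ entries, and put

$$O=\frac{B-\beta\mathbf 1\mathbf 1^\top}{\sqrt{\beta m}\,\log m}.$$

The matrix Bernstein inequality gives $\|B-\mathbb EB\|\lesssim\sqrt{\beta m\log m}+\log m$ with probability $1-o(1)$. Since $\beta m\ge N^{a\eta_0}/2$, it follows that $\|O\|\le1$ with probability $1-o(1)$. On this event, draw fresh standard Gaussian matrices $G'_\ell$ and $G_{ij}$, and set

$$T_i'=\sum_\ell O_{i\ell}T_\ell+\sum_\ell\big[(I-OO^\top)^{1/2}\big]_{i\ell}G'_\ell,\qquad Z_{ij}=\frac{T'_i}{\sqrt n}+G_{ij}-\frac1n\sum_{l=1}^nG_{il}.$$

Give $Z_{i1},\dots,Z_{in}$ to worker $i$. Conditionally on $B$ and $(S,\lambda,u,v)$, all entries of all $Z_{ij}$ are jointly Gaussian with identity covariance.

**The two cases.** Under the null, every worker has i.i.d. data from $\mathcal D_0$.

In the planted case, the data of worker $i$ have mean $n^{-1/2}(O\mathbf 1_S)_i\,\lambda uv^\top$. Call worker $i$ Byzantine if $B_{i\ell}=1$ for some $\ell\in S$. The number of such workers is binomial with mean at most $(1+o(1))\alpha m/2$. Since $\alpha m\ge\sqrt m$, it is at most $\alpha m$ with probability $1-o(1)$. Every other worker has i.i.d. data from the same law $\mathcal D_\Theta$, where

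$$\Theta=-\frac{\beta|S|\lambda}{\sqrt{\beta mn}\,\log m}\,uv^\top=-(3+o(1))\,\gamma\,uv^\top .$$

This matrix is unstable by (10).

Both cases are therefore valid Byzantine instances with probability $1-o(1)$. Run the assumed algorithm, and answer "planted" if its output has norm greater than $4c_0$. By Lemma 5, the total error is at most $0.2+o(1)$. This contradicts Lemma 6. ∎

### E.3 Proof of Theorem 7

Use Lemma 6 with $a=a'=1$, so that $d=N$, and with $\eta_0\le\eta/2$. Define the trilinear form

$$T(z,x,y)=N^{-1/2}\sum_\ell z_\ell\,x^\top T_\ell y=K\langle e,z\rangle\langle u,x\rangle\langle v,y\rangle+G(z,x,y),$$

where $e=\mathbf 1_S/\sqrt{|S|}$. Under the null, $K=0$. In the planted case, $K=(1+o(1))K_0$ with $K_0=\mu k^{3/2}/\sqrt N\to\infty$. A union bound over three nets shows that, with probability $1-o(1)$, $|G|\le C_2$ on unit vectors for an absolute constant $C_2$. Condition on such a form $T$, and set

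$$\sigma=\frac\alpha{\sqrt n\log N},\qquad\gamma=\frac{\sigma K_0}3\le1 .$$

We will construct problems with $\zeta=O(1)$ and population loss $F_\Theta$. The rescaling $f\mapsto\sqrt\gamma\,f(\cdot/\sqrt\gamma)$ preserves gradients and divides Hessians by $\sqrt\gamma$. It therefore puts these problems in $\mathcal P_0$. Since $\epsilon\le c_0^2\gamma$ for large $N$, the assumed algorithm yields a $(c_0\gamma,c_0\gamma)$-SOSP of the unscaled problem.

To make the individual smoothness constants polynomially bounded, we condition the Gaussian data below on $\|z-\mathbb Ez\|\le N$. This preserves the mean, preserves sub-Gaussianity up to a constant, and changes the joint law by $o(1)$. We omit it from the notation.

**The test.** Simulate workers that each hold $n$ samples $z\sim N(0,I_N)$ and answer queries using

$$f_0(w;z)=\tfrac12T(z,\phi(w),\phi(w))+\tfrac\gamma8\|w\|^2 .$$

Stop and answer "planted" if, at some query $w$, one of the matrices $T(\cdot,\phi(w),\cdot)$ and $T(\cdot,\cdot,\phi(w))$ has norm greater than $C_2$. Otherwise, answer "planted" exactly when the output has norm greater than $4c_0$.

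**The null case.** The test never stops early. The simulation is a valid problem with $\zeta=O(1)$ and $\Theta=0$. By Lemma 5, the test errs with probability at most $0.1+o(1)$.

**The planted case.** We exhibit a valid problem that agrees with the simulation until the test stops. Let $t_0=4C_2/K$. Choose a smooth function $\chi$ with $\chi(t)=t$ for $|t|\le t_0$, and with $|\chi|\le2t_0$, $|\chi'|\le1$ and $|\chi''|\lesssim1/t_0$. Let $z\sim N(-\sigma e,I_N)$ and, writing $\phi=\phi(w)$, define

$$f(w;z)=f_0(w;z)-\frac K2\big(\langle e,z\rangle+\sigma\big)\Big[\langle u,\phi\rangle\langle v,\phi\rangle-\chi(\langle u,\phi\rangle)\chi(\langle v,\phi\rangle)\Big].$$

The correction has mean zero. So the population loss is $F_\Theta$ with $\Theta=-\sigma T(e,\cdot,\cdot)$, which is unstable by (10). With $\bar z=z+\sigma e$, the noise is

$$f-F_\Theta=\tfrac12G(\bar z,\phi,\phi)+\tfrac K2\langle e,\bar z\rangle\,\chi(\langle u,\phi\rangle)\chi(\langle v,\phi\rangle).$$

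Its gradient is $O(1)$-sub-Gaussian, because $K|\chi|\le8C_2$.

Next we compare the data. Let $P=N(-\sigma e,I)^{\otimes n}$ and $Q=N(0,I)^{\otimes n}$. Under $P$, the variable $\log(dP/dQ)$ is Gaussian with standard deviation $\alpha/\log N$ and mean equal to half its variance. It exceeds $\alpha/200$ with probability $e^{-\Omega(\log^2N)}$. Let $P'$ be $P$ conditioned on the complementary event. For large $N$ we have $(1-\alpha/100)P'\le Q$, so

$$Q=(1-\alpha/100)P'+(\alpha/100)Q'$$

for some probability measure $Q'$. Call a simulated worker Byzantine if its batch comes from $Q'$. By Markov's inequality, there are at most $\alpha m$ such workers with probability at least $0.99$. Up to total variation $o(1)$, the other workers hold independent batches from $P$.

Finally, $f=f_0$ on the open set where $|\langle u,\phi\rangle|<t_0$ and $|\langle v,\phi\rangle|<t_0$. At a query outside this set, one of the two tested matrices has norm at least $Kt_0-C_2>C_2$, and the test answers correctly. If no query leaves the set, the simulation coincides with an execution on the valid problem $f$, and Lemma 5 applies. The test therefore errs with probability at most $0.11+o(1)$.

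The total error is at most $0.21+o(1)$, which contradicts Lemma 6. ∎
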